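# How many atoms does a Sinkhorn potential need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The online Sinkhorn algorithm stores each dual potential as the logarithm of a positive kernel sum, and its compressed variant shortens this sum by matching moments. We ask how short the sum can be made, and answer the question for the quadratic cost on a convex body in $\mathbb R^d$. Let $\epsilon$ be the regularisation, $\epsilon\delta$ the permitted error in the potential, and $L=\log(1/\delta)$. First, the worst-case number of atoms has exact order $(L/\log(1+\sqrt{\epsilon L}))^d$. For small $\epsilon$ this is $(L/\epsilon)^{d/2}$, whereas existing kernel approximations give $\epsilon^{-d}$. An explicit moment-matching rule attains the bound. Secondly, for marginals with bounded densities, the first being positive, we find the limit of $\epsilon^{d/2}$ times the minimal number of atoms. It is a universal function of $\delta$ times $\int\sqrt{\det D^2\varphi}$, where $\varphi$ is the Brenier potential. In dimensions 1, 8 and 24, the densest sphere packing determines this function to leading order as $\delta\to0$.

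## 1 Introduction

Entropic-regularised optimal transport is usually computed with the Sinkhorn algorithm [Cuturi, 2013]. For continuous distributions the dual potentials are functions, and they need a finite representation. The online Sinkhorn algorithm of Mensch and Peyré [2020] uses positive kernel sums with one atom per sample. Wang, Poon and Shardlow [2023] keep these sums short by repeatedly replacing the underlying measure with a sparser one that has the same moments. They analyse two such rules at a fixed regularisation $\epsilon$. We ask what the best possible rule achieves, in particular when $\epsilon$ is small.

A potential is the logarithm of the sum, so the sum must be approximated in *relative* error. Its values can differ by a factor $e^{c/\epsilon}$ across the domain. Methods with an additive guarantee must therefore be run at exponentially small tolerance, which costs of order $\epsilon^{-d}$ terms. On the other hand, as $\epsilon\to0$ the logarithm of the sum becomes a maximum, and a Lipschitz convex function is within $\epsilon$ of a maximum of $O(\epsilon^{-d/2})$ affine functions [Dudley, 1974; Bronshtein and Ivanov, 1975]. That theorem does not give the accuracy needed here, because exchanging a sum of $m$ terms for a maximum already costs $\epsilon\log m$. We show that its exponent is nevertheless the right one.

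**Contributions.**

- We determine the worst-case compression size up to a constant factor, simultaneously in the regularisation and the accuracy (Theorem 1). The upper bound comes from a new choice of moments, which can be used inside online Sinkhorn (Corollary 2).
- We find the exact asymptotic compression size of the optimal potential for a given pair of marginals, with no smoothness assumption on their densities (Theorem 3). We relate the constant to sphere packing (Proposition 4).

The main text sketches the arguments. Complete proofs are in the appendix.

## 2 Online Sinkhorn and compression

### 2.1 The Sinkhorn potentials

**Assumption 1.** The set $\mathcal X\subset\mathbb R^d$ is compact and convex with non-empty interior, and $C(x,y)=\frac12|x-y|^2$.

This assumption is in force throughout. Unless stated otherwise, constants in $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on $\mathcal X$. The volume of a set $B$ is written $|B|$.

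Let $K=e^{-C/\epsilon}$. For a non-zero finite positive measure $\mu$ with compact support, put
$$u_\mu(x)=\int K(x,y)\,d\mu(y),\qquad f_\mu=-\epsilon\log u_\mu .$$
Let $\alpha,\beta$ be probability measures on $\mathcal X$. The coupling that minimises $\int C\,dP+\epsilon\,\mathrm{KL}(P,\alpha\otimes\beta)$ has density $K(x,y)/(u^*(x)v^*(y))$ with respect to $\alpha\otimes\beta$, where
$$u^*=u_{\beta/v^*},\qquad v^*=u_{\alpha/u^*}. \tag{1}$$
These equations determine $(u^*,v^*)$ up to a scalar. The optimal potential is $f^*=f_{\mu_\epsilon}$, with $\mu_\epsilon=\beta/v^*$.

Given empirical batches $\hat\alpha_t,\hat\beta_t$ and learning rates $\eta_t\in(0,1]$, online Sinkhorn iterates
$$u_{t+1}=(1-\eta_t)u_t+\eta_t\,u_{\hat\beta_t/v_t},\qquad v_{t+1}=(1-\eta_t)v_t+\eta_t\,u_{\hat\alpha_t/u_{t+1}}. \tag{2}$$
It starts from finite kernel sums, so every iterate is $u_\mu$ for a finitely supported $\mu$ on $\mathcal X$.

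### 2.2 The compression problem

A *$\delta$-compression* of $\mu$ is a finitely supported positive measure $\hat\mu$ on $\mathbb R^d$ such that
$$\sup_{\mathcal X}|f_{\hat\mu}-f_\mu|/\epsilon=\sup_{\mathcal X}|\log(u_{\hat\mu}/u_\mu)|\le\delta .$$
Up to rescaling $\hat\mu$, this is the condition $\|(f_{\hat\mu}-f_\mu)/\epsilon\|_{var}\le2\delta$ in the norm of Wang et al. [2023]. Let $m(\mu,\epsilon,\delta)$ be the least number of atoms in a $\delta$-compression.

We use Carathéodory's theorem in the following form [Bayer and Teichmann, 2006]. Given $p$ functions that are $\mu$-integrable, some positive measure with at most $p$ atoms, all in $\operatorname{supp}\mu$, gives them the same integrals as $\mu$.

## 3 The optimal compression size

### 3.1 Anchored moments

Put $L=\log(1/\delta)$ and $\lambda=\epsilon L$. The function
$$\Phi(x)=\tfrac12|x|^2-f_\mu(x)+\sqrt{1+|x|^2} \tag{3}$$
is convex and Lipschitz. To each $x$ we attach the cell of displacements over which $\Phi$ is nearly affine:
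$$M_x=\{h:\ \Phi(x+h)+\Phi(x-h)-2\Phi(x)\le\lambda\}. \tag{4}$$
The last term in (3) keeps the cells small. Our rule matches $u_\mu$ and its derivatives on a net adapted to these cells.

> **Algorithm 1: Anchored moment compression (for $\lambda\le1$)**
>
> 1. Take a grid of mesh $\asymp\lambda$ in a fixed neighbourhood of $\mathcal X$, as specified in the proof of Lemma 7.
> 2. Scan the grid. Make $x$ an *anchor* unless $x\in x_j+2^{-10}M_{x_j}$ for an earlier anchor $x_j$.
> 3. Apply Carathéodory's theorem to the functions $y\mapsto q(y)K(x_j,y)$, where $x_j$ is an anchor and $q$ is a monomial of degree less than $\lceil2L\rceil$.

For $\lambda>1$, one anchor and $2^d$ further values of $u_\mu$ suffice (Appendix A.2).

### 3.2 Complexity analysis

Define
$$\mathcal N(\epsilon,\delta)=\left(\frac{L}{\log(1+\sqrt{\epsilon L})}\right)^{d}\asymp\begin{cases}(L/\epsilon)^{d/2},&\epsilon L\le1,\\ \big(L/\log(2\epsilon L)\big)^d,&\epsilon L>1.\end{cases}$$

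**Theorem 1.** *Let $0<\epsilon\le1$ and $0<\delta\le1/e$, and write $\mathcal N=\mathcal N(\epsilon,\delta)$.*

*(a) Every non-zero finite positive measure $\mu$ on $\mathcal X$ has a $\delta$-compression with $O(\mathcal N)$ atoms, all in $\operatorname{supp}\mu$. If $\mu$ has $n$ atoms, one can be computed with $O(n\mathcal N^3)$ exact arithmetic operations and evaluations of elementary functions.*

*(b) For every $\alpha$ there is a $\beta$, depending on $\epsilon$ and $\delta$, for which $m(\mu_\epsilon,\epsilon,\delta)\gtrsim\mathcal N$.*

**Comparison with previous bounds.** Wang et al. [2023] give the error $O(|\log m|^d/m)$ for $m$ Fourier moments, with a constant depending on $\epsilon$. For Gaussian quadrature in dimension one they give $O(1/(\epsilon^m m!))$, which is small only when $m\gtrsim1/\epsilon$. The Nyström bound of Altschuler et al. [2019] has rank of order $(1/\epsilon+\log(n/\delta))^d$. The Sinkhorn coresets of Kokot and Luedtke [2025] have polylogarithmic size for fixed $\epsilon$. Recent bounds for softmax sums [Liberty et al., 2026; Chen et al., 2026] control the relative error in high dimension, but are exponential in $1/\epsilon$.

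The closest result is due to Ma, Wu and Yang [2024]. They obtain the expression $\mathcal N$ with $d=1$ for the approximation of Gaussian mixtures in total variation and related divergences. Those losses do not control the logarithm where the mixture is exponentially small. Theorem 1 shows that uniform control of the logarithm costs no more, and it covers every dimension.

**Sketch of proof.** On a cell, after division by an exponential, $u_\mu$ is a Laplace transform with values in $[1,e^L]$. Since $\hat\mu$ is positive, its transform is convex. The upper bound therefore passes from the anchors to their convex hull, and then to complex arguments. The Schwarz lemma turns agreement of $O(L)$ derivatives into a relative error $e^{-L}$. The anchors are counted with the inequality
$$\int_{\mathbb R^d}|M_x|^{-2}\,dx\lesssim\lambda^{-d}.$$
It gives $O(\lambda^{-d/2})$ anchors, each with $O(L^d)$ moments. For (b), a sum of $m$ atoms produces moment matrices of rank at most $m$, and we exhibit a well-conditioned moment matrix of size $\asymp\mathcal N$. ∎

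The cells are a functional form of Macbeath regions, whose nets are a standard tool in polytope approximation [Arya et al., 2017]. The integral inequality uses the log-Laplace change of variables of Klartag [2006]. The rank argument follows the strategy of Ma et al. [2024].

**Corollary 2.** *Let $\epsilon,\delta$ be as in Theorem 1. Run (2) for $t_{\max}$ steps, with any learning rates and batches. Run it again on the same data, applying Theorem 1(a) with accuracy $\delta/t_{\max}$ to both sums after each step. The second run keeps $O(\mathcal N(\epsilon,\delta/t_{\max}))$ atoms between steps. On $\mathcal X$, its potentials stay within $\epsilon\delta$ of those of the first run.*

*Proof.* Suppose that $\hat u_t/u_t$ and $\hat v_t/v_t$ lie in $[e^{-a},e^a]$ on $\mathcal X$. Each update in (2) adds two non-negative terms, and each term changes by a factor in this interval. So the bound survives both updates. Each compression increases $a$ by at most $\delta/t_{\max}$. ∎

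For fixed $\epsilon$, Theorem 1 gives a compression error $\exp(-c\,m^{1/d}\log m)$ for large $m$. Thus Assumption 4 of Wang et al. [2023] holds with every exponent $\zeta$, in every dimension.

## 4 Exact asymptotics for small regularisation

### 4.1 The limit formula

**Assumption 2.** The measures $\alpha,\beta$ have bounded densities, denoted by the same letters, and $\alpha>0$ almost everywhere on $\mathcal X$.

Let $T=\nabla\varphi$ be the Brenier map from $\alpha$ to $\beta$, and let $D^2\varphi$ be the Hessian in the sense of Alexandrov.

Let $G$ be the standard Gaussian density. Call a positive measure $\nu$ *$\delta$-flat* if it is periodic under a full-rank lattice, has finitely many atoms per period, and satisfies $|\log(\nu*G)|\le\delta$ on $\mathbb R^d$. Define $\theta_d(\delta)$ as the infimum of the number of atoms per unit volume over all $\delta$-flat measures.

**Theorem 3.** *The function $\theta_d$ is positive, finite and continuous on $(0,\infty)$. Under Assumption 2, for every $\delta>0$,*
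$$\lim_{\epsilon\to0}\epsilon^{d/2}\,m(\mu_\epsilon,\epsilon,\delta)=\theta_d(\delta)\int_{\mathcal X}\sqrt{\det D^2\varphi(x)}\,dx=\theta_d(\delta)\int_{\mathcal X}\sqrt{\frac{\alpha(x)}{\beta(T(x))}}\,dx .$$

The growth $\epsilon^{-d/2}$ therefore occurs for every such pair of marginals.

**Comparison with polytope approximation.** Gruber [1993] proved a formula of this shape for the best Hausdorff approximation of a smooth convex body by polytopes. It involves the square root of the Gauss curvature and the density of the thinnest covering by balls. In that problem the facets act independently. Here the atoms add up, and their contributions must balance to relative accuracy $\delta$.

**Sketch of proof.** At scale $\sqrt\epsilon$ around almost every point, the conditional law of the optimal coupling becomes Gaussian, with all exponential moments. A linear change of variables then turns the local problem into the one defining $\theta_d$, and its Jacobian supplies $\sqrt{\det D^2\varphi}$. For the lower bound, we cut out a piece of any compression and periodise it. For the upper bound, we insert a nearly optimal flat measure in each region where the Gaussian picture holds. A local version of Theorem 1 compresses what remains with negligibly many atoms. ∎

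### 4.2 The constant at high accuracy

Let $\omega_d$ be the volume of a ball of radius $1/2$, and let $\Delta_d$ be the largest density of a lattice sphere packing. The bound of Cohn and Elkies [2003] is
$$\Delta_d^{LP}=\inf\ \omega_d\,p(0)/\hat p(0).$$
The infimum is over real even Schwartz functions with $p\le0$ outside the unit ball, $\hat p\ge0$ and $\hat p(0)>0$. The Fourier kernel is $e^{-2\pi i\xi\cdot y}$.

**Proposition 4.** *As $\delta\to0$,*
$$\frac{\omega_d}{\Delta_d^{LP}}-o(1)\ \le\ \frac{\theta_d(\delta)}{(L/2\pi^2)^{d/2}}\ \le\ \frac{\omega_d}{\Delta_d}+o(1).$$

The two bounds agree for $d=1$, for $d=8$ [Viazovska, 2017] and for $d=24$ [Cohn et al., 2017]. Hence
$$\theta_1\sim\Big(\frac L{2\pi^2}\Big)^{1/2},\qquad\theta_8\sim\Big(\frac L{4\pi^2}\Big)^{4},\qquad\theta_{24}\sim\Big(\frac L{8\pi^2}\Big)^{12}.$$
These values are attained by placing the atoms locally on linear images of $\mathbb Z$, $E_8$ and the Leech lattice. A computer-assisted preprint [OpenAI, 2026] asserts that $\Delta_2^{LP}=\Delta_2$. Granting this, $\theta_2\sim\sqrt3L/(4\pi^2)$.

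The proof is the Cohn–Elkies argument applied in frequency space, and we claim no novelty for the method. Cohen, Cohn and Viazovska [2026] treat the closely related problem of the stealthiest point configurations.

## 5 Conclusion and future work

At fixed accuracy, a Sinkhorn potential needs of order $\epsilon^{-d/2}$ atoms. Moment matching attains this order when the moments are anchored according to the geometry of the potential, and the Brenier map determines the leading constant.

Our constants are not optimised in $d$, and we report no numerical experiments. Algorithm 1 is shown to attain only the optimal order, not the optimal constant. Section 4 takes $\epsilon\to0$ before $\delta\to0$, and the constant in a joint limit may depend on the smoothness of the marginals. That limit and non-quadratic costs remain open.

## A Appendix

Multiplying $\mu$ and $\hat\mu$ by $e^{-|y|^2/2\epsilon}$ does not change their supports. We absorb this factor into the measures and work with
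$$U_\mu(x)=\int e^{x\cdot y/\epsilon}\,d\mu(y),\qquad\Phi_\mu=\epsilon\log U_\mu .$$
The ratio to be controlled is now $U_{\hat\mu}/U_\mu$, and (3) reads $\Phi=\Phi_\mu+\sqrt{1+|x|^2}$.

### A.1 Useful lemmas

**Lemma 5.** *Let $\Phi$ be convex and Lipschitz on $\mathbb R^d$, and let $D$ be the domain of its Legendre transform $\Phi^*$. For $\lambda>0$ put*
$$E(x,y)=\Phi(x)+\Phi^*(y)-x\cdot y\ge0,\qquad A(x)=\int e^{-E(x,y)/\lambda}\,dy .$$
*Then $\int_{\mathbb R^d}A^2\le(2\pi e\lambda)^d|D|$.*

*Proof.* The set $D$ is bounded and convex, and we may assume $|D|>0$. The probability density $p_x=e^{-E(x,\cdot)/\lambda}/A(x)$ is at most $1/A(x)$, so its entropy is at least $\log A(x)$. Gaussians maximise entropy for a given covariance. Hence
$$A(x)^2\le(2\pi e)^d\det\operatorname{Cov}(p_x).$$
The mean of $p_x$ lies in $D$. As a function of $x$, it has the positive definite Jacobian $\operatorname{Cov}(p_x)/\lambda$, so it is injective. A change of variables gives $\int\det\operatorname{Cov}(p_x)\,dx\le\lambda^d|D|$. ∎

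**Lemma 6.** *Suppose in addition that $\Phi$ is smooth with positive definite Hessian. Let $\|\cdot\|_x$ be the norm whose unit ball is the cell $M_x$ in (4).*

*(i) If $\|x'-x\|_x\le\frac18$, then $\frac14\|\cdot\|_x\le\|\cdot\|_{x'}\le4\|\cdot\|_x$.*

*(ii) There is a constant $c_d$ such that $\int_{\mathbb R^d}|M_x|^{-2}dx\le c_d\lambda^{-d}|D|$.*

*Proof.* Let $y_0=\nabla\Phi(x)$ and $b(h)=\Phi(x+h)-\Phi(x)-h\cdot y_0\ge0$. Then $b\le\lambda$ on $M_x$.

(i) Let $x'=x+h$ and $\|h\|_x,\|k\|_x\le\frac12$. The second difference of $\Phi$ at $x'$ with increment $k$ is
$$b(h+k)+b(h-k)-2b(h)\le2\lambda .$$
It is convex in $k$ and vanishes at $k=0$, so $k/2\in M_{x'}$. Thus $\|\cdot\|_{x'}\le4\|\cdot\|_x$. If $\|h\|_x\le\frac18$, then $\|h\|_{x'}\le\frac12$, and we can exchange $x$ and $x'$.

(ii) The convex body $N=\{y:E(x,y)\le\lambda\}$ has volume at most $eA(x)$. Let $h\in\frac\lambda2(N-N)^\circ$, where $^\circ$ denotes the polar. Since $E(x,\cdot)$ is convex and vanishes at $y_0$,
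$$|h\cdot(y-y_0)|\le\tfrac12\max\{\lambda,E(x,y)\}\qquad\text{for all }y .$$
Therefore $b(\pm h)=\sup_y[\pm h\cdot(y-y_0)-E(x,y)]\le\lambda/2$, and $h\in M_x$. By John's theorem, $|N|\,|(N-N)^\circ|$ is bounded below in terms of $d$. So $|M_x|^{-1}\le c_d'\lambda^{-d}A(x)$, and Lemma 5 finishes the proof. ∎

The next lemma is the local form of Theorem 1(a).

**Lemma 7.** *There is a constant $r_0$, depending only on $\mathcal X$, with the following property. Let $\mu$ be a non-zero finite positive measure on $\mathcal X$, let $L\ge1$, and suppose $\lambda=\epsilon L\le1$. Let $B\subset\mathcal X$, and let $B^+$ be its closed $r_0\sqrt\lambda$-neighbourhood. Then there is a family of $O\big((L/\epsilon)^{d/2}|B^+|^{1/2}\big)$ continuous functions such that every finitely supported positive $\hat\mu$ giving them the same integrals as $\mu$ satisfies*
$$|U_{\hat\mu}/U_\mu-1|\le e^{-L}/2\quad\text{on }B .$$

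*Proof.* Take $\Phi$ from (3). Its Lipschitz constant is $O(1)$, so $|D|=O(1)$ and $\|h\|_x\lesssim|h|/\lambda$ for all $x$. For $x$ in a bounded set, the second differences of $\sqrt{1+|x|^2}$ are at least a constant times $\min\{|h|^2,|h|\}$. We can therefore fix $r_0$ so that $M_x$ lies in the ball of radius $r_0\sqrt\lambda$ for all $x\in\mathcal X$.

*Choice of anchors.* Let $\rho=2^{-10}$. Choose a bounded grid of $O(\lambda^{-d})$ points such that every $p$ within distance $r_0$ of $\mathcal X$ is within $\rho$ of some grid point in all the norms $\|\cdot\|_x$. Select anchors as in Algorithm 1. Each such $p$ then has an anchor with $\|p-x_j\|_{x_j}\le2\rho$. By Lemma 6(i),
$$\|p-x_j\|_p\le8\rho. \tag{5}$$
Retain the anchors that lie in $x+\frac18M_x$ for some $x\in B$. For these, use the functions $q(y)e^{x_j\cdot y/\epsilon}$, with $q$ a monomial of degree less than $k=\lceil2L\rceil$. Then $U_{\hat\mu}-U_\mu$ vanishes to order $k$ at every retained anchor.

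*Counting.* Let $\rho'=\rho/17$. The sets $x_j+\rho'M_{x_j}$ are disjoint. Indeed, if those with indices $i<j$ met, two uses of Lemma 6(i) would give $\|x_j-x_i\|_{x_i}\le\rho'+16\rho'=\rho$, contrary to the selection rule.

By the same lemma, the integral of $p\mapsto|M_p|^{-1}$ over each of these sets is at least $(\rho'/4)^d$. For a retained anchor, the set lies in $x+M_x\subset B^+$ for some $x\in B$. By the Cauchy–Schwarz inequality and Lemma 6(ii), the number of retained anchors is
$$O\Big(\int_{B^+}|M_p|^{-1}dp\Big)=O\big(\lambda^{-d/2}|B^+|^{1/2}\big).$$
Each carries $O(L^d)$ functions, which gives the stated count. The same argument, over a fixed bounded set, shows that there are $O(\lambda^{-d/2})$ anchors in all.

*The error.* Fix $x\in B$, and let $S$ be the set of anchors in $x+\frac18M_x$. By (5) and Lemma 6(i),
$$x+\tfrac3{32}M_x\subset S+\tfrac1{32}M_x .$$
Comparing support functions gives $x+\frac1{16}M_x\subset\operatorname{conv}S$.

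Let $\ell$ be the affine function tangent to $\Phi_\mu$ at $x$. Put $V=e^{-\ell/\epsilon}U_\mu$ and $\hat V=e^{-\ell/\epsilon}U_{\hat\mu}$. Both are Laplace transforms of compactly supported positive measures. So they are entire, convex on $\mathbb R^d$, and bounded in modulus by their values at the real part of the argument.

We have $V(x)=1$, and $V\le e^{\lambda/\epsilon}=e^L$ on $x+M_x$. Since $\hat V=V$ on $S$, convexity gives $\hat V\le e^L$ on $x+\frac1{16}M_x$.

By (5), some $x_j\in S$ has $\|x-x_j\|_x\le1/128$. The function
$$\zeta\mapsto(\hat V-V)\big(x_j+\zeta(x-x_j)\big)$$
is therefore bounded by $2e^L$ for $|\zeta|\le7$. It vanishes to order $k$ at $0$. The Schwarz lemma at $\zeta=1$ yields $|\hat V(x)-1|\le2e^L7^{-k}\le e^{-L}/2$. ∎

**Lemma 8.** *Let $\nu$ be a positive measure with $\nu*G\le A$ on the unit ball around $z$, and let $\chi$ be Lipschitz. Then*
$$|(\chi\nu)*G(z)-\chi(z)\,\nu*G(z)|\le c_dA\operatorname{Lip}(\chi).$$

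*Proof.* The left side is at most $\operatorname{Lip}(\chi)\int|z-w|G(z-w)\,d\nu(w)$. Now use
$$\int_{|h|\le1}G(v+h)\,dh\ge e^{-1/2}G(v)\int_{|h|\le1}\cosh(v\cdot h)\,dh\ge c_d^{-1}|v|G(v). \qquad∎$$

**Lemma 9.** *The function $\theta_d$ is positive, finite and continuous.*

*Proof.* A sufficiently fine lattice, suitably weighted, is $\delta$-flat, so $\theta_d$ is finite. A $\delta$-flat measure gives mass at most $c_de^\delta$ to every unit ball. Since $\nu*G\ge e^{-\delta}$, every ball of some radius depending only on $d$ and $\delta$ contains an atom. So $\theta_d>0$.

As $\theta_d$ is non-increasing, continuity follows from this claim: for every $t\in(0,1]$ and compact $I\subset(0,\infty)$, there is $\kappa>0$ with
$$\theta_d(\delta-\kappa)\le(1+t)^{d/2}\theta_d(\delta)\qquad(\delta\in I).$$
Let $\nu$ be $\delta$-flat, and let $G_t$ be the Gaussian density of variance $t$. Put $p=\nu*G$ and $p_t=p*G_t$. Let $\bar p(z)$ be the mean of $p$ over the ball of radius $S$ around $z$.

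For $0<a<1$, set $\nu'=\bar p^{-a}\nu$. We have $\operatorname{Lip}(\bar p^{-a})=O(a/S)$, with a constant depending on $d$ and $I$. For large $S$, Lemma 8, rescaled, gives
$$\log(\nu'*G_{1+t})=\log p_t-a\log\bar p+O(a/S). \tag{6}$$
Fix $S$ so that the error term is at most $a\delta/4$ in modulus. Where $\log\bar p\ge\delta/2$, the right side of (6) is at most $\delta-a\delta/4$.

The density $G_t$ dominates some multiple $b\in(0,1)$ of the uniform density on the ball of radius $S$. So at the remaining points,
$$p_t\le be^{\delta/2}+(1-b)e^\delta\le e^{\delta-b'},$$
where $b'>0$ depends only on $d,t,I$. There the right side of (6) is at most $\delta-b'+2a\delta$. This is at most $\delta-a\delta/4$ once $a$ is small.

The lower bound $-\delta+a\delta/4$ follows in the same way, by splitting at $\log\bar p=-\delta/2$. Finally, shrinking space by the factor $\sqrt{1+t}$ and rescaling the weights turns $\nu'$ into a $(\delta-a\delta/4)$-flat measure. This multiplies the number of atoms per unit volume by $(1+t)^{d/2}$. ∎

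### A.2 Proof of Theorem 1

**Upper bound.** It suffices to obtain $|U_{\hat\mu}/U_\mu-1|\le\delta/2$ on $\mathcal X$. For $\lambda\le1$, apply Lemma 7 with $B=\mathcal X$, and then Carathéodory's theorem.

For $\lambda>1$, normalise $\mu$ to have mass one and let $r=\max_{\mathcal X}|x|$. Match the monomials of degree less than $k$, and the values of $U_\mu$ at the vertices of $[-2\lambda r,2\lambda r]^d$. By convexity, both $U_\mu$ and $U_{\hat\mu}$ are at most $e^{2\sqrt d\,r^2L}$ on this cube. On $\mathcal X$ we have $U_\mu\ge e^{-r^2/\epsilon}\ge e^{-r^2L}$.

For $x\in\mathcal X$, apply the Schwarz lemma to $\zeta\mapsto(U_{\hat\mu}-U_\mu)(\zeta x)$ on $|\zeta|\le2\lambda$. The relative error is at most $2e^{3\sqrt d\,r^2L}(2\lambda)^{-k}$. This is at most $\delta/2$ for some $k\lesssim L/\log(2\lambda)$, so $O(\mathcal N)$ functions suffice.

For the running time, each test in Step 2 of Algorithm 1 costs $O(n)$, and there are $O(\lambda^{-3d/2})=O(\mathcal N^3)$ tests. Carathéodory's reduction removes at least one atom per linear solve of size $O(\mathcal N)$. So it also costs $O(n\mathcal N^3)$.

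**Lower bound.** After a translation, $[0,r]^d\subset\mathcal X$ for some $r>0$. For $n\ge1$ let
$$Z=\tfrac rn\{0,\dots,n-1\}^d,\qquad\mu=\sum_{y\in Z}e^{-|y|^2/2\epsilon}\delta_y .$$
Given $\alpha$, let $\beta$ be the second marginal of $e^{x\cdot y/\epsilon}U_\mu(x)^{-1}d\alpha(x)\,d\mu(y)$. This coupling has the product form that characterises (1), so $\mu$ represents the optimal potential.

For a measure $\nu$, define the matrix
$$W_\nu(a,b)=e^{-(|a|^2+|b|^2)/4\epsilon}\,U_\nu\big(\tfrac{a+b}2\big),\qquad a,b\in Z .$$
Its rank is at most the number of atoms of $\nu$. Completing the square gives $W_\mu=(V^{\otimes d})^2$, where $V$ is the $n\times n$ matrix
$$V_{ij}=e^{-s(i-j)^2},\qquad s=\frac{r^2}{4\epsilon n^2}.$$
If $\hat\mu$ is a $\delta$-compression, then $|W_{\hat\mu}-W_\mu|\le(e^\delta-1)W_\mu$ entrywise. Since $e^\delta-1<\sqrt\delta$, the operator norms satisfy $\|W_{\hat\mu}-W_\mu\|<\sqrt\delta\,\|W_\mu\|$. So $W_{\hat\mu}$ is invertible, and $\hat\mu$ has at least $n^d$ atoms, provided that
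$$\log\operatorname{cond}(V)\le L/(4d). \tag{7}$$

The Toeplitz matrix $V$ has symbol
$$\vartheta(t)=\sum_{j\in\mathbb Z}e^{-sj^2+ijt}=\sqrt{\pi/s}\,\sum_{l\in\mathbb Z}e^{-(t+2\pi l)^2/4s}.$$
The first form gives $\vartheta(t)\le\vartheta(0)$. Pairing $l$ with $-l$ in the second gives $\vartheta(t)\ge e^{-t^2/4s}\vartheta(0)$. Thus $\log\operatorname{cond}(V)\le\pi^2\epsilon n^2/r^2$. So (7) holds for $n=\max\{1,\lfloor c\sqrt{L/\epsilon}\rfloor\}$ with $c$ small. This settles the case $\lambda\le1$.

For $\lambda>1$, put $\omega=\lambda^{-1/2}$. Let $p$ be a polynomial of degree less than $n$. Interpolate it at the nodes $z_j=e^{i(t+j\omega/n)}$, $0\le j<n$, which satisfy $|z_i-z_j|\ge2\omega|i-j|/(\pi n)$. On the unit circle, the moduli of the Lagrange basis polynomials sum to at most
$$\sum_{j=0}^{n-1}\frac{(\pi n/\omega)^{n-1}}{j!\,(n-1-j)!}\le(2\pi e/\omega)^{n-1}.$$
Hence $\max_{|z|=1}|p|^2\le(2\pi e/\omega)^{2n-2}\sum_j|p(z_j)|^2$. Integrating over $t\in[0,\omega/n]$ gives
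$$\int_0^\omega|p(e^{it})|^2dt\ge\Big(\frac\omega{4\pi e}\Big)^{2n}\int_{-\pi}^{\pi}|p(e^{it})|^2dt .$$
The quadratic form of $V$ at the coefficient vector of $p$ is $\frac1{2\pi}\int\vartheta|p|^2$. Using the lower bound for $\vartheta$ on $[0,\omega]$ only, we obtain
$$\log\operatorname{cond}(V)\le\frac{n^2}{r^2L}+2n\log(4\pi e\sqrt\lambda).$$
So (7) holds for $n=\max\{1,\lfloor cL/\log(2\lambda)\rfloor\}$ with $c$ small. ∎

### A.3 The optimal coupling at scale $\sqrt\epsilon$

Assumption 2 is now in force. Choose $\varphi$ convex and Lipschitz on $\mathbb R^d$, with $\operatorname{dom}\varphi^*\subset\mathcal X$, and let $E(x,y)=\varphi(x)+\varphi^*(y)-x\cdot y$.

By Alexandrov's theorem, Lebesgue's differentiation theorem and the almost-everywhere Monge–Ampère equation [McCann, 1997], almost every $x\in\mathcal X$ is an interior point with the following properties:

- $T$ is differentiable at $x$, with positive definite derivative $H=D^2\varphi(x)$.
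- $\varphi$ and $\varphi^*$ have second-order expansions at $x$ and $T(x)$, with Hessians $H$ and $H^{-1}$.
- $\alpha(x)=\beta(T(x))\det H>0$.
- $x$ is a Lebesgue point of $\alpha$ and $\beta\circ T$, and $T(x)$ is a Lebesgue point of $\beta$.

Call such points *regular*. The third property shows that the two integrals in Theorem 3 agree. At a regular point we use the coordinates
$$X(z)=x+\sqrt\epsilon\,H^{-1/2}z,\qquad Y(w)=T(x)+\sqrt\epsilon\,H^{1/2}w .$$
Let $P_\epsilon$ be the Lebesgue density of the optimal coupling, and put
$$k_\epsilon(x,y)=(2\pi\epsilon)^{-d/2}e^{-E(x,y)/\epsilon}\sqrt{\alpha(x)\beta(y)} .$$

The next lemma is a form of the known expansion of the entropic cost; see Erbar et al. [2015], Pal [2024] and Cardoso-Perelló et al. [2026]. We include a proof under our hypotheses. It uses the block couplings of Carlier et al. [2017], with blocks along the graph of $T$ as in Eckstein and Nutz [2024].

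**Lemma 10.** $\|P_\epsilon-k_\epsilon\|_{L^1}\to0$ *as $\epsilon\to0$.*

*Proof.* *The mass of $k_\epsilon$.* At a regular point, the convex functions $E(x,Y(w))/\epsilon$ converge locally uniformly to $|w|^2/2$. They vanish at $0$, so for small $\epsilon$ they exceed $|w|$ on $\{|w|\ge4\}$. The same holds for $E(X(z),T(x))/\epsilon$. By dominated convergence, in $L^1(\mathbb R^d)$,
$$\epsilon^{d/2}\sqrt{\det H}\;k_\epsilon(x,Y(\cdot))\to\alpha(x)G,\qquad\frac{\epsilon^{d/2}}{\sqrt{\det H}}\,k_\epsilon(X(\cdot),T(x))\to\beta(T(x))G. \tag{8}$$
In particular, the first marginal of $k_\epsilon$ tends to $\alpha$ almost everywhere. By Lemma 5 with $\lambda=\epsilon$, it is bounded in $L^2(\mathcal X)$, so it converges in $L^1$. Hence $\int k_\epsilon\to1$.

On couplings of $\alpha$ and $\beta$, the functional $J(P)=\int P\log(P/k_\epsilon)$ equals the regularised cost divided by $\epsilon$, plus a finite constant. So $P_\epsilon$ minimises $J$. By Pinsker's inequality, it suffices to construct couplings with $\limsup J\le0$.

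*The main part of the coupling.* Define
$$h(x,x')=\frac{k_\epsilon(x,T(x'))}{\alpha(x)\beta(T(x'))},\qquad h_0=\min\{h(x,x'),h(x',x)\},\qquad r(x)=\int h_0(x,x')\,d\alpha(x').$$
Let $x$ be regular and $x'=X(z)$. The identity
$$E(x,T(x'))+E(x',T(x))=(x'-x)\cdot(T(x')-T(x)) \tag{9}$$
shows that both terms on its left, divided by $\epsilon$, tend to $|z|^2/2$. So the integrand of $r(x)$, written in the variable $z$, tends to $G$ locally in measure. Fatou's lemma gives $\liminf r(x)\ge1$. Also $r\alpha$ is at most the first marginal of $k_\epsilon$, so $\int(r-1)_+\,d\alpha\to0$.

The symmetric measure
$$\frac{h_0(x,x')}{\max\{1,r(x),r(x')\}}\,d\alpha(x)\,d\alpha(x')$$
has marginals at most $\alpha$. Its mass is at least $\int r\,d\alpha-2\int(r-1)_+\,d\alpha$, and so tends to one. Let $P^{(1)}$ be its image under $(x,x')\mapsto(x,T(x'))$. Then $P^{(1)}\le k_\epsilon$. Its marginals are $\alpha-\alpha'$ and $\beta-T_\#\alpha'$, where $0\le\alpha'\le\alpha$ has mass $a\to0$.

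*The remaining mass.* Partition $\mathcal X$, up to a null set, into $n=O(\epsilon^{-d/2})$ sets $S_i$ on which $x+T(x)$ varies by at most $\sqrt\epsilon$. By (9), $E(x,T(x'))\le\epsilon$ for $x,x'\in S_i$. Let $\alpha_i'$ be the restriction of $\alpha'$ to $S_i$, let $a_i$ be its mass, and put
$$P^{(2)}=\sum_{a_i>0}a_i^{-1}\,\alpha_i'\otimes T_\#\alpha_i' .$$
Then $P^{(1)}+P^{(2)}$ is a coupling of $\alpha$ and $\beta$. The densities are bounded, so on the $i$th block $t:=P^{(2)}/k_\epsilon\le c\,\epsilon^{d/2}/a_i$, with $c$ independent of $\epsilon$. Using $(1+t)\log(1+t)\le t\,(1+\log(1+t))$ and then Jensen's inequality,
$$J(P^{(1)}+P^{(2)})\le\sum_ia_i\Big(1+\log\Big(1+\frac{c\,\epsilon^{d/2}}{a_i}\Big)\Big)\le a\Big(1+\log\Big(1+\frac{c\,n\epsilon^{d/2}}a\Big)\Big)\to0. \qquad∎$$

Write $U=U_{\mu_\epsilon}$, $\gamma=G(w)\,dw$ and $\mathcal L\sigma(z)=\int e^{z\cdot w}d\sigma(w)$. At a regular point $x$, define the *local form* $[\mu]_x$ of a measure $\mu$ as the image under $Y^{-1}$ of $e^{x\cdot y/\epsilon}U(x)^{-1}d\mu(y)$. The map $\mu\mapsto[\mu]_x$ is linear and invertible, and
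$$U_\mu(X(z))=U(x)\,e^{(X(z)-x)\cdot T(x)/\epsilon}\;\mathcal L[\mu]_x(z). \tag{10}$$
Let $\sigma_x=[\mu_\epsilon]_x$. This is the conditional law of $w$ given $x$ under the optimal coupling.

**Lemma 11.** *Every sequence $\epsilon\to0$ has a subsequence along which, for almost every $x\in\mathcal X$ and every $S>0$,*
$$\int e^{S|w|}\,d|\sigma_x-\gamma|(w)\to0 .$$

*Proof.* By Lemma 10, we can pass to a subsequence along which almost every section of $P_\epsilon-k_\epsilon$, in either variable, tends to zero in $L^1$. Since $T_\#\alpha=\beta$ has a density and $\alpha>0$, this includes the sections at $x$ and at $y=T(x)$ for almost every $x$.

The first limit in (8) now gives $\sigma_x\to\gamma$ in total variation. By (10), $P_\epsilon(X(z),T(x))$ is proportional, as a function of $z$, to $\alpha(X(z))/\mathcal L\sigma_x(z)$. So the second limit in (8) gives constants $c_\epsilon$ such that
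$$\log\mathcal L\sigma_x(z)-c_\epsilon\to|z|^2/2$$
locally in measure. These functions are convex, so the convergence is locally uniform. Taking $z=0$ shows that $c_\epsilon\to0$. Thus every exponential moment of $\sigma_x$ stays bounded, and the Cauchy–Schwarz inequality finishes the proof. ∎

### A.4 Proof of Theorem 3

The claims about $\theta_d$ are Lemma 9. It suffices to prove the limit along a subsequence given by Lemma 11.

**Good cubes.** Fix $s\in(0,\frac18)$ and $\Lambda>1$. Let $\mathcal X_\Lambda$ be the set of regular points at which Lemma 11 holds and $\Lambda^{-1}I\preceq H\preceq\Lambda I$. Let $R$ be large and fixed. In this proof, constants in $O(\cdot)$ and $\gtrsim$ may depend on $d,s,\Lambda,\delta$, but not on $R$, $\epsilon$ or $x$.

For $x\in\mathcal X_\Lambda$ put
$$Q_j=(1-js)R\,H^{1/2}[-\tfrac12,\tfrac12]^d,\qquad0\le j\le6 .$$
Then $X(Q_0)$ is the cube of side $R\sqrt\epsilon$ centred at $x$. The distance from $Q_{j+1}$ to the complement of $Q_j$ is $\gtrsim R$.

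Call $x\in\mathcal X_\Lambda$ *good* if $X(Q_0)\subset\mathcal X$ and
$$\int e^{\sqrt{d\Lambda}\,R|w|}\,d|\sigma_x-\gamma|\le1/R. \tag{11}$$
Every point of $\mathcal X_\Lambda$ is good once $\epsilon$ is small enough. At a good point, for $z\in Q_0$ and measurable $0\le\chi\le1$,
$$e^{-|z|^2/2}\mathcal L(\chi\sigma_x)(z)=\chi*G(z)+O(1/R). \tag{12}$$

Let $\mathcal G$ be the set of good points in a uniformly random translate of the grid $R\sqrt\epsilon\,\mathbb Z^d$. For bounded measurable $\phi$ on $\mathcal X_\Lambda$,
$$\epsilon^{d/2}\,\mathbb E\sum_{x\in\mathcal G}R^d\phi(x)\to\int_{\mathcal X_\Lambda}\phi. \tag{13}$$

The sets $Y(Q_1)$ belonging to different $x\in\mathcal G$ are disjoint. To see this, let $w\in Q_1$. By (12),
$$z\cdot w-\log\mathcal L\sigma_x(z)=\tfrac12|w|^2-\tfrac12|z-w|^2+O(1/R)\qquad(z\in Q_0).$$
So this function of $z$ attains its maximum over $Q_0$ at an interior point. By (10), $Y(w)=\nabla\Phi_{\mu_\epsilon}(X(z))$ at that point. The cubes $X(Q_0)$ have disjoint interiors, and $\nabla\Phi_{\mu_\epsilon}$ is injective because $\mu_\epsilon$ has a density. This proves the claim.

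**Lower bound.** Let $\hat\mu$ be a $\delta$-compression of $\mu_\epsilon$, let $x\in\mathcal G$, and put $\nu=[\hat\mu]_x/G$. Then $\mathcal L[\hat\mu]_x(z)=e^{|z|^2/2}\,\nu*G(z)$. By (10) and (12),
$$|\log(\nu*G)|\le\delta+O(1/R)\quad\text{on }Q_0 .$$
In particular, $\nu(Q_1)=O(R^d)$.

Let $\chi$ be the convolution of $1_{Q_2}$ with the uniform density on $sQ_0$. It is supported in $Q_1$ and has Lipschitz constant $O(1/R)$. Its translates by the lattice $\Gamma=(1-2s)RH^{1/2}\mathbb Z^d$ sum to one. Put
$$\mathcal E=(\chi\nu)*G-\chi\cdot(\nu*G).$$
If the unit ball around $z$ lies in $Q_0$, then $\mathcal E(z)=O(1/R)$ by Lemma 8. At most $2^d$ points of any coset of $\Gamma$ are of this kind. At all other points, $\operatorname{dist}(z,Q_1)\gtrsim R$ and
$$|\mathcal E(z)|=O(R^d)\,e^{-\operatorname{dist}(z,Q_1)^2/2}.$$
Therefore $\sum_{l\in\Gamma}|\mathcal E(z+l)|=O(1/R)$ for every $z$.

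It follows that the $\Gamma$-periodisation of $\chi\nu$ is $(\delta+O(1/R))$-flat. So the number of atoms of $\hat\mu$ in $Y(Q_1)$ is at least
$$\theta_d\big(\delta+O(1/R)\big)\,(1-2s)^dR^d\sqrt{\det H}.$$
Sum over $\mathcal G$, using disjointness, and apply (13). Then let $R\to\infty$, $s\to0$ and $\Lambda\to\infty$. By Lemma 9,
$$\liminf\epsilon^{d/2}m(\mu_\epsilon,\epsilon,\delta)\ge\theta_d(\delta)\int_{\mathcal X}\sqrt{\det H}.$$

**Upper bound.** Fix $0<\delta'<\delta$ and a $\delta'$-flat measure $\nu$ with $\theta'$ atoms per unit volume. Fix $L_0\ge1$ with $2e^{-L_0}\le e^{-\delta'}-e^{-\delta}$. These are chosen before $s$, $\Lambda$ and $R$.

*Replacement in a good cube.* For $x\in\mathcal G$, choose $\chi$ with $1_{Q_4}\le\chi\le1_{Q_3}$ and Lipschitz constant $O(1/R)$. Let $\mu_x$, $\hat\mu_x$ and $\bar\mu_x$ be the measures whose local forms at $x$ are
$$\chi\sigma_x,\qquad\chi G\nu,\qquad1_{Q_1}\sigma_x .$$
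Let $I$, $\hat I$ and $\bar I$ be the Laplace transforms of these local forms. We claim that, on all of $\mathbb R^d$,
$$e^{-\delta'}I-O(1/R)\,\bar I\ \le\ \hat I\ \le\ e^{\delta'}I+O(1/R)\,\bar I. \tag{14}$$

Given $z$, let $z'$ be its Euclidean projection onto $Q_2$, and let $v=z-z'$. By (12) and Lemma 8,
$$e^{-|z'|^2/2}I(z')=\chi(z')+O(1/R),\qquad e^{-|z'|^2/2}\hat I(z')=\chi(z')\,\nu*G(z')+O(1/R).$$
Restrict the integral defining $\bar I(z)$ to the set $\{w:|w-z'|\le1,\ v\cdot(w-z')\ge0\}$, which lies in $Q_1$. Then (12) gives
$$\bar I(z)\gtrsim e^{v\cdot z'+|z'|^2/2}.$$
If $v=0$, these estimates prove (14). If $v\ne0$, then $\chi(z')=0$, and $v\cdot w\le v\cdot z'$ on the support of $\chi$. Hence
$$I(z)+\hat I(z)\le e^{v\cdot z'}\big(I(z')+\hat I(z')\big)=O(1/R)\,\bar I(z),$$
and (14) holds again.

Put $\mu'=\sum_{x\in\mathcal G}\mu_x$ and $\hat\mu'=\sum_{x\in\mathcal G}\hat\mu_x$. By disjointness, $\sum_x\bar\mu_x\le\mu_\epsilon$. Summing (14) by means of (10) gives, on $\mathbb R^d$,
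$$e^{-\delta'}U_{\mu'}-O(1/R)\,U\ \le\ U_{\hat\mu'}\ \le\ e^{\delta'}U_{\mu'}+O(1/R)\,U. \tag{15}$$

*The remainder.* The measure $\mu''=\mu_\epsilon-\mu'$ is positive. Apply Lemma 7 to it, with $L=L_0$ and $B=\mathcal X\setminus\bigcup_{x\in\mathcal G}X(Q_5)$. To the resulting family add, for each $x\in\mathcal G$, the single function
$$g_x(y)=\sup_{x'\in X(Q_5)}e^{x'\cdot y/\epsilon}/U(x').$$
Let $\hat\mu''$ be given by Carathéodory's theorem. Since $\mu''\le\mu_\epsilon-\mu_x$, equations (10)–(12) give
$$\int g_x\,d\hat\mu''=\int g_x\,d\mu''\le2\int_{w\notin Q_4}\sup_{z\in Q_5}G(w-z)\,dw+O(1/R)=O(1/R).$$
So on each $X(Q_5)$, both $U_{\mu''}$ and $U_{\hat\mu''}$ are $O(1/R)\,U$. On $B$, they differ by at most $e^{-L_0}U$. Together with (15) and the choice of $L_0$, this shows that $\hat\mu'+\hat\mu''$ is a $\delta$-compression of $\mu_\epsilon$ when $R$ is large.

*Counting.* Each $x\in\mathcal G$ contributes the atoms of $\nu$ in $Q_3$, and one more for $g_x$. For large $R$, this is at most $\theta'|Q_0|=\theta'R^d\sqrt{\det H}$.

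Also for large $R$, the set $B^+$ misses all the cubes $X(Q_6)$. It lies within distance $r_0\sqrt{\epsilon L_0}$ of $\mathcal X$. By Lemma 7, (13) and Jensen's inequality,
$$\limsup\epsilon^{d/2}m(\mu_\epsilon,\epsilon,\delta)\le\theta'\int_{\mathcal X}\sqrt{\det H}+c\,L_0^{d/2}\big(|\mathcal X|-(1-6s)^d|\mathcal X_\Lambda|\big)^{1/2},$$
where $c$ depends only on $\mathcal X$. Let $s\to0$ and $\Lambda\to\infty$, then $\theta'\downarrow\theta_d(\delta')$, and finally $\delta'\uparrow\delta$. Lemma 9 completes the proof. ∎

### A.5 Proof of Proposition 4

Fix $s\in(0,1)$, and recall that $\hat G(\xi)=e^{-2\pi^2|\xi|^2}$.

**Upper bound.** Choose a lattice $\Gamma$ whose dual $\Gamma^*$ is a densest packing lattice with minimal distance $\varrho=(1+s)\sqrt{L/2\pi^2}$. Then $\Gamma$ has $\operatorname{covol}(\Gamma^*)=\omega_d\varrho^d/\Delta_d$ points per unit volume. Put $\nu=\operatorname{covol}(\Gamma)\sum_{l\in\Gamma}\delta_l$. Poisson summation gives
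$$|\nu*G-1|\le\sum_{\xi\in\Gamma^*\setminus\{0\}}e^{-2\pi^2|\xi|^2}=O\big(e^{-(1+s)^2L}\big)=o(\delta).$$
So $\nu$ is $\delta$-flat for small $\delta$. Now let $s\to0$.

**Lower bound.** Let $\nu$ be $\delta$-flat, with period lattice $\Gamma$ of covolume $V$. Let $y_1,\dots,y_n$ be its atoms in one period, with weights $w_i$. Its Fourier coefficients are
$$c_\xi=V^{-1}\sum_iw_ie^{-2\pi i\xi\cdot y_i},\qquad\xi\in\Gamma^*.$$
Flatness and Parseval's identity give
$$c_0=1+O(\delta),\qquad\sum_{\xi\ne0}|c_\xi|^2e^{-4\pi^2|\xi|^2}=O(\delta^2).$$
With $\varrho=(1-s)\sqrt{L/2\pi^2}$, it follows that $\sum_{0<|\xi|\le\varrho}|c_\xi|^2=o(1)$, uniformly in $\nu$.

Let $p$ be admissible for $\Delta_d^{LP}$. By Poisson summation and the Cauchy–Schwarz inequality,
$$\begin{aligned}p(0)+o(1)&\ge\sum_{\xi\in\Gamma^*}p(\xi/\varrho)|c_\xi|^2=\frac{\varrho^d}V\sum_{i,j}\sum_{l\in\Gamma}w_iw_j\,\hat p\big(\varrho(y_i-y_j+l)\big)\\&\ge\frac{\varrho^d\,\hat p(0)}V\sum_iw_i^2\ge\varrho^d\,\hat p(0)\,c_0^2\,\frac Vn .\end{aligned}$$
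Thus $n/V\ge(1-o(1))\,\varrho^d\,\hat p(0)/p(0)$. Optimising over $p$ and letting $s\to0$ proves the claim. ∎
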